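\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Best Lower Bound for a Hadamard Product with a Positive Contraction of Given Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horn, Luo, Xu, and Yang bounded the Hadamard product of positive semidefinite $n\times n$ matrices $A$ and $B$ from below by a multiple of the diagonal of a spectral projection of $B$. Their coefficient is the least eigenvalue among the principal submatrices of $A$ of a certain order. We replace it by the value of a semidefinite program, which we prove is the largest coefficient valid for all positive contractions with the given diagonal. The new coefficient is never smaller than the old one. We determine exactly when it is positive; no hypothesis on Kruskal rank is needed. Suppose that $A$ is a complex Gaussian Gram matrix whose rank is a fixed fraction of $n$, the diagonal of the projection is bounded away from zero, and the two ranks sum to $n+1$. Then, with high probability, the new coefficient has order $1/n$ and the old one is exponentially small. A companion scalar bound also dominates the later bounds of Luo and Yang. We give an application to spatial smoothing with separated sources.
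\end{abstract}

\section{Introduction}\label{sec:intro}

Schur proved that the Hadamard product $A\circ B=[a_{ij}b_{ij}]$ of two positive semidefinite $n\times n$ matrices is positive semidefinite, and that $\lmin(A\circ B)\ge\lmin(A)\min_ib_{ii}$; see \cite{Schur} and \cite[Section 7.5]{HJ}. This estimate is zero if $A$ is singular. Nevertheless, the product is positive definite whenever $B$ has positive diagonal entries and the Kruskal rank $k_A$ and the rank $r_B$ satisfy $k_A+r_B>n$ \cite{YST,HY}. Horn, Luo, Xu, and Yang \cite{HLXY} found a positive eigenvalue bound under this hypothesis. Luo and Yang \cite{LY} then found a symmetric bound and combined the two.

These bounds are governed by the worst principal submatrix of a given order, so one dependent set of columns can make them vanish. For example, let $J_m$ be the $m\times m$ all-ones matrix and consider the orthogonal projections
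\[
A=\tfrac12J_2\oplus\left(I_3-\tfrac13J_3\right)\quad\text{and}\quad
B=\left(I_3-\tfrac13J_3\right)\oplus\tfrac12J_2 .
\]
Here $n=5$, $r_A=r_B=3$, and $k_A=k_B=1$, so all of the bounds just mentioned are zero, in either order of the factors. However,
\[
A\circ B=(I-A)\circ(I-B)+I\circ(A+B-I)\succeq\tfrac16I,
\]
and $\frac16$ is the exact value of $\lmin(A\circ B)$. This computation uses only the diagonal of $B$ and the fact that $0\preceq B\preceq I$.

We determine the best bound that can be obtained from that information. It has the same form as the main inequality of \cite{HLXY}, with a coefficient that is always at least as large. The gain can be exponential in $n$, both for Fourier projections and for typical Gaussian Gram matrices. In the Fourier case our bound is exact, whereas every bound that is a nondecreasing function of the principal-submatrix minima used in \cite{HLXY,LY} is exponentially small.

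With a suitable diagonal scaling, our matrix bound is positive definite precisely when the ranks of each pair of corresponding principal submatrices of $A$ and $B$ sum to more than their order. That this rank condition implies $A\circ B\succ0$ is known: it follows from the splitting theorem of Lovitz and Petrov \cite{LP}. The scaling method comes from Barthe \cite{Barthe} and Forster \cite{Forster}. Semidefinite programs have also been used to estimate extreme eigenvalues of principal submatrices \cite{AEJL}; the program used here has a different purpose, and its value can be far larger than those minima.

Section~\ref{sec:notation} states the earlier bounds and the main result, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:sharp} deals with sharpness and rank conditions. Section~\ref{sec:examples} contains examples, an explicit estimate for the new coefficient, and the Gaussian comparison. Section~\ref{sec:array} applies the method to array signal processing, and Section~\ref{sec:conclusion} lists some remaining questions.

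\section{Notation, basic facts, and main result}\label{sec:notation}

Let $M_n$ denote the $n\times n$ complex matrices, and let $\succeq$ denote the Loewner order. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\cdots\ge\lambda_n=\lmin$. We write $r_A$ for the rank of $A$, $A[S]$ for the principal submatrix indexed by $S\subseteq\{1,\ldots,n\}$, and $D_{\bx}$ for the diagonal matrix with diagonal $\bx$. For $A\succeq0$, put
\[
\mu_j(A)=\min_{|S|=j}\lmin(A[S]).
\]
The \emph{Kruskal rank} $k_A$ is the largest $j$ with $\mu_j(A)>0$, or zero if there is none. We often use the identity
\begin{equation}\label{eq:trace}
\bx^*(A\circ K)\bx=\tr\left(AD_{\bx}K^TD_{\bx}^*\right).
\end{equation}

A \emph{positive contraction} is a matrix $K$ with $0\preceq K\preceq I$. For $\bp\in[0,1]^n$, let $\cK(\bp)$ be the compact set of positive contractions with diagonal $\bp$, and let $p(S)=\sum_{i\in S}p_i$. If $K\in\cK(\bp)$, then
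\begin{equation}\label{eq:tracerank}
p(S)=\tr K[S]\le r_{K[S]}.
\end{equation}

Given $B\succeq0$, fix orthonormal eigenvectors $\bu_1,\ldots,\bu_n$ for $\lambda_1(B),\ldots,\lambda_n(B)$; ties may be resolved in any way. Let $E_j=\bu_j\bu_j^*$ and $P_r=E_1+\cdots+E_r$, and let $\bp_r$ be the diagonal of $P_r$. The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 2]{HLXY}}]\label{thm:prior}
If $A,B\in M_n$ are positive semidefinite and $1\le r\le r_B$, then
\[
A\circ B\succeq\mu_{n-r+1}(A)\,\lambda_r(B)(I\circ P_r).
\]
\end{theorem}

Luo and Yang \cite[Proposition 4.1]{LY} proved that, for $1\le s\le n$ and $0\le t\le\lambda_r(B)$,
\begin{equation}\label{eq:LY}
\lmin(A\circ B)\ge t\,\mu_{n-r+1}(A)\min_i(P_r)_{ii}+\mu_{n-s+1}(A)\,\mu_s(B-tP_r).
\end{equation}
The case $t=0$ is their symmetric bound, and the case $t=\lambda_r(B)$ contains the scalar bounds of \cite{HLXY}.

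For $A\succeq0$ and $\bp\in(0,1]^n$, define
\begin{equation}\label{eq:nu}
\nu(A,\bp)=\sup_{N\succeq0}\lmin\left(A+N-D_{\bp}^{-1}(I\circ N)\right).
\end{equation}
Taking $N=0$, and looking at diagonal entries, shows that $\lmin(A)\le\nu(A,\bp)\le\min_ia_{ii}$. If $\bp\ne\mathbf0$ has zero entries, we first delete them along with the corresponding rows and columns of $A$. To use all of the projections $P_r$ at once, define
\begin{equation}\label{eq:beta}
\beta(A,B)=\sup\lmin\Bigl(I\circ H+\sum_{j=1}^nY_j\circ E_j\Bigr),
\end{equation}
in which the supremum is over Hermitian $H$ and real diagonal $Y_1,\ldots,Y_n$ such that $H+Y_j\preceq\lambda_j(B)A$ for every $j$. This number depends on $B$ only through its eigenvalues and the diagonals $\bp_1,\ldots,\bp_n$. Both \eqref{eq:nu} and \eqref{eq:beta} are semidefinite programs of size polynomial in $n$. In contrast, deciding whether $\mu_j(A)=0$ for given $A$ and $j$ is NP-hard \cite{TP}.

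\begin{theorem}\label{thm:main}
Let $A,B\in M_n$ be positive semidefinite, let $1\le r\le r_B$, and let $\bp\in[0,1]^n$ be nonzero.

\noindent(a) We have
\begin{equation}\label{eq:main}
A\circ B\succeq\nu(A,\bp_r)\,\lambda_r(B)(I\circ P_r)
\quad\text{and}\quad\nu(A,\bp_r)\ge\mu_{n-r+1}(A).
\end{equation}
(b) The number $\nu(A,\bp)$ is the largest $t$ such that $A\circ K\succeq t(I\circ K)$ for every $K\in\cK(\bp)$. If $K\in\cK(\bp)$, $D$ is diagonal, and $B\succeq DKD^*$, then
\begin{equation}\label{eq:scaled}
A\circ B\succeq\nu(A,\bp)\left(I\circ(DKD^*)\right).
\end{equation}
(c) If $\bp$ has positive entries, then $\nu(A,\bp)>0$ if and only if
\begin{equation}\label{eq:hall}
r_{A[S]}+p(S)>|S|\quad\text{for every nonempty }S.
\end{equation}
(d) For $1\le s\le n$ and $0\le t\le\lambda_r(B)$,
\begin{align}
\lmin(A\circ B)&\ge\beta(A,B)\notag\\
&\ge t\,\nu(A,\bp_r)\min_i(P_r)_{ii}+\mu_{n-s+1}(A)\,\mu_s(B-tP_r).\label{eq:scalar}
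\end{align}
\end{theorem}

Thus \eqref{eq:main} implies Theorem~\ref{thm:prior}, and \eqref{eq:scalar} implies every instance of \eqref{eq:LY}. We call \eqref{eq:scaled} the \emph{scaled bound}.

\begin{corollary}\label{cor:rank}
Let $A,B\in M_n$ be positive semidefinite. The matrices $K$ and $D$ can be chosen so that the right side of \eqref{eq:scaled} is positive definite if and only if
\begin{equation}\label{eq:LP}
r_{A[S]}+r_{B[S]}>|S|\quad\text{for every nonempty }S.
\end{equation}
\end{corollary}

The corollary is proved in Section~\ref{sec:sharp}, where we construct $K$ and $D$.

\section{Proof of the main result}\label{sec:proof}

We begin with a general form of the computation in the introduction.

\begin{lemma}\label{lem:certificate}
Let $A$ be Hermitian, let $N\succeq0$, and let $Y$ be a real diagonal matrix such that $A+N\succeq Y$. Then $A\circ K\succeq YD_{\bp}-I\circ N$ for every $K\in\cK(\bp)$.
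\end{lemma}

\begin{proof}
The difference of the two sides is $(A+N-Y)\circ K+N\circ(I-K)$, which is positive semidefinite by Schur's theorem.
\end{proof}

The next theorem shows that estimates of this kind lose nothing.

\begin{theorem}\label{thm:duality}
Let $C_1,\ldots,C_d\in M_n$ be Hermitian, and let $\Pi_1,\ldots,\Pi_d$ be nonnegative diagonal matrices with sum $I$. Let $\cF$ be the set of lists $(F_1,\ldots,F_d)$ of positive semidefinite matrices such that $\sum_jF_j=I$ and $I\circ F_j=\Pi_j$ for every $j$. Then
\begin{equation}\label{eq:duality}
\min_{\cF}\lmin\Bigl(\sum_jC_j\circ F_j\Bigr)=\sup\lmin\Bigl(I\circ H+\sum_jY_j\Pi_j\Bigr),
\end{equation}
in which the supremum is over Hermitian $H$ and real diagonal $Y_j$ such that $H+Y_j\preceq C_j$ for every $j$.
\end{theorem}

\begin{proof}
The set $\cF$ is compact and contains $(\Pi_1,\ldots,\Pi_d)$. For admissible $H$, $Y_j$, and $F_j$, Schur's theorem gives
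\[
\sum_jC_j\circ F_j\succeq\sum_j(H+Y_j)\circ F_j=I\circ H+\sum_jY_j\Pi_j .
\]
Hence the supremum $\sigma$ in \eqref{eq:duality} is finite and is at most the minimum.

Now regard $\sigma$ as the supremum of $t$ subject to $C_j-H-Y_j\succeq0$ and the $n$ scalar constraints $(H+\sum_jY_j\Pi_j)_{ii}\ge t$. All constraints hold strictly if $H=0$, each $Y_j$ is a sufficiently negative multiple of $I$, and $t$ is sufficiently negative. By Slater's theorem \cite[Section 5.9]{BV}, there are $Z_j\succeq0$ and a diagonal $W\succeq0$ such that $\sigma$ is the unconstrained supremum of
\[
t+\sum_j\tr Z_j(C_j-H-Y_j)+\tr W\Bigl(H+\sum_jY_j\Pi_j-tI\Bigr).
\]
An affine function that is bounded above is constant. Examining the terms in $t$, $H$, and $Y_j$, we obtain
\[
\tr W=1,\quad\sum_jZ_j=W,\quad I\circ Z_j=W\Pi_j,\quad\sum_j\tr C_jZ_j=\sigma .
\]
Let $S=\{i:W_{ii}>0\}$. Since $0\preceq Z_j\preceq W$, each $Z_j$ vanishes outside $S\times S$. With respect to the partition into $S$ and its complement, define
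\[
F_j=\left(W[S]^{-1/2}Z_j[S]\,W[S]^{-1/2}\right)^T\oplus\Pi_j[S^c].
\]
Then $(F_1,\ldots,F_d)\in\cF$. The vector $\bx$ with entries $W_{ii}^{1/2}$ is a unit vector, and $D_{\bx}F_j^TD_{\bx}^*=Z_j$. By \eqref{eq:trace}, $\bx^*(\sum_jC_j\circ F_j)\bx=\sigma$, so the minimum is at most $\sigma$.
\end{proof}

We also need an upper bound for the new coefficient.

\begin{lemma}\label{lem:upper}
Let $A\succeq0$ and $\bp\in(0,1]^n$, and suppose that $\nu(A,\bp)>0$. Let $S$ be nonempty and let $k=r_{A[S]}$. Then $k+p(S)>|S|$ and
\[
\nu(A,\bp)\le\frac{k+p(S)-|S|}{k}\,\max_{i\in S}\frac{a_{ii}}{p_i}.
\]
\end{lemma}

\begin{proof}
Let $0<t<\nu(A,\bp)$. There is an $N\succeq0$ such that $A+N\succeq Y$, in which $Y$ is diagonal with entries $y_i=t+N_{ii}/p_i>0$. Put
\[
A'=(Y^{-1/2}AY^{-1/2})[S],\qquad N'=(Y^{-1/2}NY^{-1/2})[S],
\]
\[
\sigma=\sum_{i\in S}\frac{p_i}{y_i},\qquad\tau=\sum_j\min\{1,\lambda_j(A')\},\qquad q=|S|-p(S)\ge0 .
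\]
We have $N'\succeq0$ and $N'\succeq I-A'$. Computing the trace in an eigenbasis of $A'$ gives $\tr N'\ge|S|-\tau$. Since $\tr N'=p(S)-t\sigma$, it follows that $0<t\sigma\le\tau-q$. Thus $k\ge\tau>q$. Let $M=\max_{i\in S}a_{ii}/p_i$. Then $\tau\le\tr A'\le M\sigma$, so
\[
t\le\frac{\tau-q}{\sigma}\le M\left(1-\frac q\tau\right)\le M\left(1-\frac qk\right).
\]
Now let $t$ increase to $\nu(A,\bp)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with (b). If $p_i=0$, then row and column $i$ of every $K\in\cK(\bp)$ vanish, so we may assume that $\bp$ is positive. Given $N\succeq0$, let $t$ be the least eigenvalue in \eqref{eq:nu}. Lemma~\ref{lem:certificate}, with $Y=tI+D_{\bp}^{-1}(I\circ N)$, gives $A\circ K\succeq tD_{\bp}$. Hence $A\circ K\succeq\nu(A,\bp)D_{\bp}$.

Conversely, suppose that $A\circ K\succeq tD_{\bp}$ for every $K\in\cK(\bp)$, and let $\varepsilon>0$. Apply Theorem~\ref{thm:duality} with $d=2$ and
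\[
C_1=A-(t-\varepsilon)I,\quad C_2=0,\quad\Pi_1=D_{\bp},\quad\Pi_2=I-D_{\bp}.
\]
The minimum in \eqref{eq:duality} is at least $\varepsilon\min_ip_i$, so some admissible $H,Y_1,Y_2$ give a positive value on the right. Put $N=-H-Y_2$ and $Y=Y_1-Y_2$. Then $N\succeq0$, $C_1+N\succeq Y$, and
\[
YD_{\bp}-I\circ N=I\circ H+Y_1\Pi_1+Y_2\Pi_2\succ0 .
\]
Consequently, $C_1+N-D_{\bp}^{-1}(I\circ N)\succeq0$ and $\nu(A,\bp)\ge t-\varepsilon$. This proves the first assertion in (b). The second follows from $A\circ B\succeq A\circ(DKD^*)=D(A\circ K)D^*$.

(a) Since $B\succeq\lambda_r(B)P_r$, the first inequality is a case of \eqref{eq:scaled}. The polytope of vectors in $[0,1]^n$ with integer sum $s$ has zero-one vertices. Therefore a positive contraction $K$ with trace $s\in\{1,\ldots,n\}$ is a convex combination of rank-$s$ orthogonal projections. Applying Theorem~\ref{thm:prior} to each of them gives
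\begin{equation}\label{eq:fantope}
A\circ K\succeq\mu_{n-s+1}(A)(I\circ K).
\end{equation}
Every member of $\cK(\bp_r)$ has trace $r$, so (b) shows that $\nu(A,\bp_r)\ge\mu_{n-r+1}(A)$.

(c) Necessity is in Lemma~\ref{lem:upper}. For sufficiency, observe that (b) and compactness provide a $K\in\cK(\bp)$ for which $A\circ K-\nu(A,\bp)D_{\bp}$ is singular. We call such a $K$ \emph{extremal}. Suppose that $\nu(A,\bp)=0$, and let $S$ be the support of a nonzero null vector $\bx$ of $A\circ K$. By \eqref{eq:trace}, the positive semidefinite matrices $A[S]$ and $(D_{\bx}K^TD_{\bx}^*)[S]$ have orthogonal ranges. Hence $r_{A[S]}+r_{K[S]}\le|S|$, and \eqref{eq:tracerank} shows that \eqref{eq:hall} fails.

(d) Theorem~\ref{thm:duality}, with $C_j=\lambda_j(B)A$ and $\Pi_j=I\circ E_j$, says that
\begin{equation}\label{eq:betamin}
\beta(A,B)=\min_{\cF}\lmin\Bigl(A\circ\sum_j\lambda_j(B)F_j\Bigr).
\end{equation}
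The choice $F_j=E_j$ gives the first inequality. For the second, take any $(F_j)\in\cF$ and let $K=F_1+\cdots+F_r\in\cK(\bp_r)$. Write $B'=B-tP_r=\sum_j\theta_jE_j$, in which all $\theta_j\ge0$. Then
\[
\sum_j\lambda_j(B)F_j=tK+\sum_j\theta_jF_j .
\]
In view of (b), it suffices to show that $A\circ\sum_j\theta_jF_j\succeq\mu_{n-s+1}(A)\mu_s(B')I$. This is clear if $\mu_s(B')=0$. If $\mu_s(B')>0$, then \cite[Lemma 2.2]{LY} says that there is a $\tau>0$ such that $\sum_j\min\{\theta_j,\tau\}E_j$ has trace $s\tau$ and all of its diagonal entries are at least $\mu_s(B')$. The matrix $\tau K'=\sum_j\min\{\theta_j,\tau\}F_j$ has the same diagonal, and $K'$ is a positive contraction with trace $s$. Since $\sum_j\theta_jF_j\succeq\tau K'$, the assertion follows from \eqref{eq:fantope}.
\end{proof}

\section{Sharpness and rank conditions}\label{sec:sharp}

Theorem~\ref{thm:main}(b) concerns contractions, whereas $P_r$ is a projection. Restricting attention to projections does not improve the coefficient if the bound is also to hold for direct sums of copies of $A$.

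\begin{proposition}\label{prop:projection}
Let $A\succeq0$, and suppose that the entries of $\bp\in(0,1]^n$ have integer sum $r$. There are an integer $m$ and an orthogonal projection $P\in M_{mn}$ with diagonal $(\bp,\ldots,\bp)$ such that $(I_m\otimes A)\circ P\succeq t(I\circ P)$ if and only if $t\le\nu(A,\bp)$.
\end{proposition}

\begin{proof}
The product $(I_m\otimes A)\circ P$ involves only the $n\times n$ diagonal blocks of $P$, which belong to $\cK(\bp)$. It therefore suffices to construct a $P$ whose leading block is an extremal $K$. If $r=n$, take $P=K=I$. Otherwise, for $m\ge n$, let $R=(K-K^2)^{1/2}$ and form the projection
\[
P'=\begin{bmatrix}K&R\\R&I-K\end{bmatrix}\oplus I_{mr-n}\oplus0_{m(n-r)-n}.
\]
Let $G$ be its trailing principal submatrix of order $(m-1)n$, and let $\mathbf q$ consist of $m-1$ copies of $\bp$. Let $g_j$ and $q_j$ be the sums of the $j$ largest eigenvalues of $G$ and the $j$ largest entries of $\mathbf q$. Both full sums are $(m-1)r$.

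If $j\le mr-n$, then $g_j=j\ge q_j$. If $j\ge mr$, then $g_j=(m-1)r\ge q_j$. For the remaining $j$ we have $g_j\ge mr-n$ and $q_j\le(m-1)\sigma+r$, in which $\sigma<r$ is the sum of the $r$ largest entries of $\bp$. Thus, once $(m-1)(r-\sigma)\ge n$, the eigenvalues of $G$ majorize $\mathbf q$. The Schur--Horn theorem \cite[Theorem 4.3.48]{HJ} gives a unitary $U$ such that $U^*GU$ has diagonal $\mathbf q$. Take $P=(I_n\oplus U)^*P'(I_n\oplus U)$.
\end{proof}

There is an approximate analogue for $\beta$. If $U\in M_{mn}$ is unitary and $U^*(I_m\otimes P_r)U$ has the same diagonal as $I_m\otimes P_r$ for $r=1,\ldots,n$, then \eqref{eq:betamin}, applied to each diagonal block, gives
\begin{equation}\label{eq:copies}
\lmin\bigl((I_m\otimes A)\circ(U^*(I_m\otimes B)U)\bigr)\ge\beta(A,B).
\end{equation}

\begin{proposition}\label{prop:beta}
Let $A,B\succeq0$ and $\varepsilon>0$. There are an integer $m$ and a unitary $U\in M_{mn}$ such that the diagonals of $U^*(I_m\otimes P_r)U$ and $I_m\otimes P_r$ differ entrywise by at most $\varepsilon$ for every $r$, and the left side of \eqref{eq:copies} is at most $\beta(A,B)$.
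\end{proposition}

\begin{proof}
Let $(F_j)$ attain the minimum in \eqref{eq:betamin}. The map $V\bx=\sum_jF_j^{1/2}\bx\otimes\bu_j$ is an isometry, and $V^*(I_n\otimes E_j)V=F_j$; this is Naimark's dilation. Let $U_0\in M_{n^2}$ be a unitary matrix whose first $n$ columns are those of $V$. For $m>n$, let $\Omega$ be the unitary Fourier matrix of order $m-1$ and put
\[
U_1=U_0\oplus I_{mn-n^2},\qquad U_2=([1]\oplus\Omega)\otimes I_n,\qquad U=U_1U_2 .
\]
The leading block of $U^*(I_m\otimes E_j)U$ is $F_j$. This proves the eigenvalue assertion and shows that the first $n$ diagonal entries are exactly as required. The matrix $U_1^*(I_m\otimes P_r)U_1-I_m\otimes P_r$ has norm at most $1$ and is supported on the first $n^2$ coordinates. Moreover, $U_2$ commutes with $I_m\otimes P_r$, and each of its columns after the first $n$ has squared norm $(n-1)/(m-1)$ on those coordinates. The remaining diagonal entries therefore change by at most $(n-1)/(m-1)$.
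\end{proof}

The second inequality in \eqref{eq:main} is strict under a mild nondegeneracy condition. We use the fact that a rank-$r$ orthogonal projection is a sum of matrices $\bz\bz^*$ in which each $\bz$ has at most $n-r+1$ nonzero entries \cite[Lemma 3.4]{LY}. See \cite{JMPP} for spectral criteria for such decompositions.

\begin{proposition}\label{prop:strict}
Let $A\succeq0$, suppose that the entries of $\bp\in(0,1)^n$ have integer sum $r\ge2$, and put $k=n-r+1$. If the minimum that defines $\mu_k(A)$ is attained at only one set $S$, and is a simple eigenvalue of $A[S]$, then $\nu(A,\bp)>\mu_k(A)$.
\end{proposition}

\begin{proof}
By \eqref{eq:fantope}, $\nu(A,\bp)\ge\mu_k(A)$. Suppose that equality holds, and let $C=A-\mu_k(A)I$. There are an extremal $K$ and an $\bx\ne\mathbf0$ such that $Z=D_{\bx}K^TD_{\bx}^*$ satisfies $\tr CZ=0$. Since $K$ is a convex combination of rank-$r$ projections, $Z$ is a nonempty sum of nonzero matrices $\bz\bz^*$ in which $\bz$ has at most $k$ nonzero entries. Each $\bz^*C\bz$ is nonnegative, and hence is zero. Every $k$-set that contains the support of $\bz$ then attains $\mu_k(A)$. Since $k<n$, uniqueness forces that support to be $S$, and simplicity forces all of the vectors $\bz$ to be parallel. Thus $\bx$ has support $S$ and $K[S]$ has rank one, so $p(S)\le1$. But the $r-1$ entries of $\bp$ outside $S$ are less than $1$, so $p(S)>1$, a contradiction.
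\end{proof}

We now turn to rank conditions. The following lemma is a variant of the log-determinant argument behind the scaling theorems of Barthe \cite{Barthe} and Forster \cite{Forster}. For $G\succeq0$ and $\bx\in\mathbb R^n$, let $W=\diag(e^{x_1},\ldots,e^{x_n})$ and put
\[
G_{\bx}=W^{1/2}GW^{1/2},\quad f_G(\bx)=\log\det(I+G_{\bx}),\quad K_G(\bx)=G_{\bx}(I+G_{\bx})^{-1}.
\]
Then $K_G(\bx)$ is a positive contraction of rank $r_G$, and $K_G(\bx)\preceq G_{\bx}$.

\begin{lemma}\label{lem:scaling}
The gradient of $f_G$ at $\bx$ is the diagonal of $K_G(\bx)$. There is a constant $c_G$ such that, for every $\bx$,
\[
f_G(\bx)\ge\int_0^\infty r_{G[S_t]}\,dt-c_G,\qquad S_t=\{i:x_i>t\}.
\]
Here an empty matrix has rank $0$ and determinant $1$.
\end{lemma}

\begin{proof}
The derivative of $G_{\bx}$ with respect to $x_i$ is $\frac12(\mathbf e_i\mathbf e_i^*G_{\bx}+G_{\bx}\mathbf e_i\mathbf e_i^*)$, in which $\mathbf e_i$ is the $i$th coordinate vector. This gives the gradient. Next, examine the indices with $x_i>0$ in decreasing order of $x_i$, and retain an index if its column of $G$ is independent of those already retained. The resulting set $T$ satisfies $\det G[T]>0$ and $|T\cap S_t|=r_{G[S_t]}$ for all $t\ge0$. The integral therefore equals $\sum_{i\in T}x_i$. Since $\det(I+G_{\bx})$ is the sum of all principal minors of $G_{\bx}$, we have $f_G(\bx)\ge\sum_{i\in T}x_i+\log\det G[T]$. Only finitely many sets $T$ can occur.
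\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
If the right side of \eqref{eq:scaled} is positive definite, then $D$ is nonsingular, $\bp$ is positive, and \eqref{eq:hall} holds. Since $r_{B[S]}\ge r_{K[S]}\ge p(S)$, we obtain \eqref{eq:LP}.

Conversely, assume \eqref{eq:LP} and let $\varepsilon=1/(n+1)$. Then $r_{A[S]}+r_{B[S]}-(1+\varepsilon)|S|\ge\varepsilon$ for every nonempty $S$. Write $x_i^{\pm}=\max\{\pm x_i,0\}$. Lemma~\ref{lem:scaling} gives
\[
f_A(\bx)+f_B(\bx)-(1+\varepsilon)\sum_ix_i\ge\varepsilon\max_ix_i^++\sum_ix_i^--c_A-c_B .
\]
The left side therefore has a minimizer $\bx$, at which
\[
I\circ\bigl(K_A(\bx)+K_B(\bx)\bigr)=(1+\varepsilon)I .
\]
Take $K=K_B(\bx)$ and $D=W^{-1/2}$. Then $B\succeq DKD$, and the diagonal $\bp$ of $K$ is positive. Apply Lemma~\ref{lem:certificate} with $Y=W^{-1}$ and $N=D(I-K_A(\bx))D$. It shows that $A\circ K'\succeq\varepsilon W^{-1}$ for every $K'\in\cK(\bp)$. Hence $\nu(A,\bp)>0$. The choice $K'=K$ also gives the explicit estimate $A\circ B\succeq W^{-2}/(n+1)$.
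\end{proof}

The same lemma shows that \eqref{eq:hall} is the exact criterion for projections, without any direct sums.

\begin{proposition}\label{prop:criterion}
Let $A\succeq0$, and suppose that the entries of $\bp\in(0,1]^n$ have integer sum $r$. Then $A\circ P\succ0$ for every orthogonal projection $P\in M_n$ with diagonal $\bp$ if and only if \eqref{eq:hall} holds.
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. If \eqref{eq:hall} fails, then $A\circ K$ is singular for an extremal $K$. Let $G=K^{1/2}RR^*K^{1/2}$, in which $R$ is a generic $n\times r$ matrix. Then $r_{G[S]}=\min\{r,r_{K[S]}\}\ge p(S)$ for every $S$. Since $G\preceq\|R\|^2K$, the product $A\circ G$ is singular. So is every $A\circ K_G(\bx)$, because
\[
0\preceq A\circ K_G(\bx)\preceq W^{1/2}(A\circ G)W^{1/2}.
\]
We have $\bp^T\bx\le\int_0^\infty p(S_t)\,dt$, so Lemma~\ref{lem:scaling} shows that $g(\bx)=f_G(\bx)-\bp^T\bx$ is bounded below. Let $\bx_\varepsilon$ minimize $g(\bx)+\varepsilon\|\bx\|^2$. Then $\varepsilon\|\bx_\varepsilon\|^2\le g(\mathbf0)-\inf g$, so $\nabla g(\bx_\varepsilon)=-2\varepsilon\bx_\varepsilon\to\mathbf0$ as $\varepsilon\downarrow0$. A limit point $P$ of $K_G(\bx_\varepsilon)$ belongs to $\cK(\bp)$, has rank at most $r$, and makes $A\circ P$ singular. A positive contraction with trace $r$ and rank at most $r$ is a projection.
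\end{proof}

\section{Quantitative comparisons and limitations}\label{sec:examples}

\begin{example}\upshape
Let $A=I_n-J_n/n$, and let $B\succeq0$ have unit diagonal. Take $K=B/\lambda_1(B)$, $D=\lambda_1(B)^{1/2}I$, and $N=J_n/n$. The scaled bound gives $\lmin(A\circ B)\ge1-\lambda_1(B)/n$, which is exact because $A\circ B=I-B/n$. This covers the family in \cite[Example 12]{HLXY}, where the least eigenvalue tends to $1/4$ and the optimized bound of that paper tends to $1/12$. For $A=B=I_3-J_3/4$, the choices $K=B$, $D=I$, and $N=J_3/4$ give the exact value $1/2$; the bound in \cite[Example 14]{HLXY} is $1/3$.
\end{example}

\begin{example}\upshape
Let $A=J_2\otimes I_2$ and $B=J_2\oplus2J_2$. Since $r_A+r_B=n=4$, the scaled bound cannot be positive definite. In \eqref{eq:betamin}, however, $F_1$ is supported on $\{3,4\}$ and $F_2$ is supported on $\{1,2\}$. Thus $A\circ(4F_1+2F_2)=\diag(1,1,2,2)$ throughout $\cF$, and $\beta(A,B)=1=\lmin(A\circ B)$.
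\end{example}

\begin{example}\label{ex:fourier}\upshape
Let $k\ge2$ and $n=2k-1$, let $\bv_t=[e^{2\pi\mathrm ijt/n}]_{j=0}^{n-1}$, and let
\[
A=B=P=\frac1n\sum_{t=0}^{k-1}\bv_t\bv_t^* .
\]
This is a rank-$k$ projection with constant diagonal $k/n$. Since $\bv_t\circ\bv_{t'}=\bv_{t+t'}$, the eigenvalues of $P\circ P$ are $\frac1n,\frac2n,\ldots,\frac kn,\ldots,\frac2n,\frac1n$. The choice $N=I-P$ gives $\nu(P,\bp_k)\ge1/k$, so \eqref{eq:main} yields the exact least eigenvalue $1/n$.

To estimate the old coefficient, let $z_j=(-1)^j\binom{k-1}je^{\pi\mathrm ij(k-1)/n}$ for $0\le j<k$, and let $z_j=0$ otherwise. For $0\le t<k$ we have $\bv_t^*\bz=(1-e^{\mathrm i\phi_t})^{k-1}$ with $|\phi_t|<\pi/2$. Hence $\bz^*P\bz\le k2^{k-1}/n$. Also, $\|\bz\|^2=\binom{2k-2}{k-1}\ge4^{k-1}/n$. Therefore
\[
\mu_k(P)\le k\,2^{1-k}.
\]

This loss is inherent in the numbers $\mu_j$. Suppose that $\Psi$ is nondecreasing in each variable and that $\lmin(A\circ P)\ge\Psi(\mu_1(A),\ldots,\mu_n(A))$ for all $A\succeq0$. The function $\Psi$ may depend on $P$ in any way; \eqref{eq:LY} is one example. The projection $I-P^T$ is built from $k-1$ consecutive Fourier vectors, so Vandermonde's determinant shows that its Kruskal rank is $k-1$. For large $c$, the matrix $A'=\mu_k(P)I+c(I-P^T)$ therefore satisfies $\mu_j(A')\ge\mu_j(P)$ for all $j$. Using the all-ones vector in \eqref{eq:trace}, we obtain
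\[
\Psi(\mu_1(P),\ldots,\mu_n(P))\le\lmin(A'\circ P)\le\frac1n\tr(A'P^T)=\frac kn\mu_k(P)\le k\,2^{1-k}.
\]
\end{example}

The gap in Example~\ref{ex:fourier} does not depend on symmetry. We next bound $\nu$ explicitly in terms of principal submatrices whose orders can be well below and well above the critical order $n-r+1$. For $j\le m$, put
\[
\mu_{j,m}(A)=\min_{|S|=m}\lambda_j(A[S]).
\]

\begin{theorem}\label{thm:explicit}
Let $A\succeq0$ have diagonal entries at most $1$. Let $0<\delta\le1$, let $\bp\in[\delta,1]^n$, and let $r=\sum_ip_i$. Suppose that $k,\ell,m$ are positive integers such that $k,\ell\le m\le n$,
\[
\gamma=\frac{\ell-(1-\delta)m}{n}>0,\quad\text{and}\quad\varepsilon=\frac{k+r-n}{n}>0 .
\]
Then
\[
\nu(A,\bp)\ge\frac{\gamma\varepsilon}{14}\,\mu_\ell(A)^2\,\mu_{k,m}(A).
\]
\end{theorem}

\begin{proof}
Put $\mu=\mu_\ell(A)$ and $\eta=\varepsilon\mu_{k,m}(A)$; we may assume that both are positive. We have $\gamma\le1$ and $\mu\le1$. Also $\eta\le1$, since $\varepsilon\le k/n$ and $k\mu_{k,m}(A)\le\tr A\le n$.

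Let $K\in\cK(\bp)$ and $\bx\in\mathbb C^n$, and order the coordinates so that $w_i=|x_i|^2$ is nonincreasing. Let $\bx_s$ agree with $\bx$ on $S=\{1,\ldots,s\}$ and vanish elsewhere. Put $\Phi_s=\bx_s^*(A\circ K)\bx_s$ and $\Phi=\Phi_n$. Since $0\preceq A\circ K\preceq A\circ I\preceq I$,
\begin{equation}\label{eq:cut}
\Phi_s\le2\Phi+2\|\bx-\bx_s\|^2\le2\Phi+2nw_s .
\end{equation}
Now let $j\le h\le s$ and $G=(D_{\bx}^*AD_{\bx})[S]$. Interlacing and Ostrowski's theorem \cite[Sections 4.3 and 4.5]{HJ}, applied to the leading $h\times h$ block, give $\lambda_j(G)\ge w_h\mu_{j,h}(A)$. There is a rank-$j$ orthogonal projection $Q$ such that $G\succeq\lambda_j(G)Q$, and $\tr(QK[S]^T)\ge j-\tr(I-K[S])$. By \eqref{eq:trace},
\begin{equation}\label{eq:level}
\Phi_s=\tr(GK[S]^T)\ge w_h\,\mu_{j,h}(A)\,(j-s+p(S)).
\end{equation}
Taking $(j,h,s)=(k,m,n)$ in \eqref{eq:level} gives $nw_m\le\Phi/\eta$. Taking $(j,h,s)=(\ell,\ell,m)$ and using \eqref{eq:cut} gives
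\[
n w_\ell\,\gamma\mu\le\Phi_m\le2\Phi+2nw_m\le4\Phi/\eta .
\]
Finally, Schur's theorem gives $\Phi_\ell\ge\mu\sum_{i\le\ell}p_iw_i$. Therefore
\[
\mu\sum_{i=1}^np_iw_i\le\Phi_\ell+nw_\ell\le2\Phi+3nw_\ell\le\frac{14\,\Phi}{\gamma\mu\eta}.
\]
This says that $A\circ K\succeq\frac1{14}\gamma\mu^2\eta\,(I\circ K)$, so Theorem~\ref{thm:main}(b) completes the proof.
\end{proof}

\begin{corollary}\label{cor:gauss}
Fix $\alpha,\delta\in(0,1)$ and let $n\to\infty$ with $k/n\to\alpha$. Let $A=X^*X/n$, in which $X$ is a $k\times n$ matrix of independent standard complex Gaussian entries. There are $c,C>0$, depending only on $\alpha$ and $\delta$, such that the following holds with probability tending to $1$. Simultaneously for all $\bp\in[\delta,1]^n$ with $r=\sum_ip_i>n-k$,
\begin{equation}\label{eq:gauss}
c\,\frac{k+r-n}{n}\le\nu(A,\bp)\le C\,\frac{k+r-n}{n}.
\end{equation}
If $r=n-k+1$, then $\nu(A,\bp)\ge c/n$, whereas $\mu_{n-r+1}(A)\le e^{-cn}$.
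\end{corollary}

\begin{proof}
Choose $\eta>0$ such that $\alpha+\eta<1$ and $\alpha-\eta>(1-\delta)(\alpha+\eta)$. Let $\ell=k-\lceil\eta n\rceil$ and $m=k+\lceil\eta n\rceil$. Then $\gamma$ in Theorem~\ref{thm:explicit} has a positive limit. The standard Gaussian norm estimate \cite[Section 7.3]{Vershynin}, applied to real and imaginary parts, gives $\|X\|\le3\sqrt n$ with probability tending to $1$.

We use the usual net argument. Let $G$ be a submatrix formed from $\ell$ columns of $X$, or the conjugate transpose of one formed from $m$ columns. It is a $u\times v$ Gaussian matrix with $u-v\ge\eta n$ and, for large $n$, $\alpha n/2\le u\le n$. For a fixed unit vector $\bz$ and $0<\rho<1$,
\[
\Pr\left(\|G\bz\|\le4\rho\sqrt n\right)\le\frac{(16\rho^2n)^u}{u!}\le\left(\frac{32e\rho^2}{\alpha}\right)^u .
\]
The unit sphere of $\mathbb C^v$ has a $\rho$-net with at most $(3/\rho)^{2v}$ points. Thus the probability that $\|X\|\le3\sqrt n$ and $G$ has a singular value at most $\rho\sqrt n$ is at most $(288e/\alpha)^n\rho^{2\eta n}$. Fix $\rho$ so that this is at most $4^{-n}$. There are at most $2^n$ choices of $G$, so $\mu_\ell(A)\ge\rho^2$ and $\mu_{k,m}(A)\ge\rho^2$ with probability tending to $1$.

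Theorem~\ref{thm:explicit}, applied to $A/9$, now gives the lower bound in \eqref{eq:gauss}. Since $r_A=k$ almost surely, Lemma~\ref{lem:upper} with $S=\{1,\ldots,n\}$ gives the upper bound. The estimate for $\mu_k(A)$ is known: for some $c'=c'(\alpha)>0$, with probability tending to $1$ some $k\times k$ submatrix of $X$ has least singular value at most $e^{-c'n}$. See Shmalo \cite[Theorem 1.1]{Shmalo}, who determines the exact exponential rate.
\end{proof}

Our optimality statements are relative to the information that is used. Bounds that involve the off-diagonal entries of $P_r$ can be larger. When $\nu(A,\bp)>0$, we have shown that it is attained by a contraction of order $n$ and, for positive $\bp$ with integer sum, by a projection of order $mn$. We do not claim that it is always attained by a projection of order $n$. Finally, \eqref{eq:nu} is not a cheaper way to compute a single eigenvalue. Its value is that one matrix $N$ gives a bound for all contractions with the given diagonal, as the next section illustrates.

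\section{Hadamard products in array signal processing}\label{sec:array}

Suppose that a uniform linear array receives $n$ sources with spatial frequencies $\omega_1,\ldots,\omega_n$ and a possibly singular covariance matrix $\Sigma$. Let $\bv_t=[e^{\mathrm it\omega_j}]_{j=1}^n$. As observed in \cite{YST}, spatial smoothing with $m$ subarrays replaces $\Sigma$, up to normalization, by
\[
\widetilde\Sigma=A\circ\Sigma,\qquad A=\sum_{t=0}^{m-1}\bv_t\bv_t^* .
\]
The finite-sample error bound discussed in \cite[Section 6]{HLXY} is inversely proportional to $\lmin(\widetilde\Sigma)$. Theorem~\ref{thm:prior} estimates this eigenvalue through $\mu_{n-r+1}(A)$. Example~\ref{ex:fourier} shows that the latter can be exponentially small when adjacent frequencies are closer than $2\pi/m$.

The next bound applies in that regime and does not deteriorate with the number of sources. Its proof uses a compactly supported kernel whose Fourier coefficients have prescribed signs. That device goes back to Ingham \cite{Ingham}; see \cite{Moitra} for a related treatment of Vandermonde matrices. The difference here is that the kernel may have positive coefficients outside $\{0,\ldots,m-1\}$, which we collect in the matrix $N$.

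\begin{theorem}\label{thm:array}
Let $1\le m<L$ be integers, and suppose that any two of the frequencies are at distance at least $2\pi/L$ modulo $2\pi$. Put $\varphi=\pi m/(2L)$. For every $K\in\cK(\bp)$,
\begin{equation}\label{eq:ingham}
A\circ K\succeq\frac{\varphi}{\tan\varphi}\bigl(mI-L(I-D_{\bp})\bigr).
\end{equation}
In particular, if $P_r$ is a leading rank-$r$ spectral projection of $\Sigma$, then
\begin{equation}\label{eq:smoothing}
\lmin(\widetilde\Sigma)\ge\frac{\varphi}{\tan\varphi}\,\lambda_r(\Sigma)\Bigl(m-L\bigl(1-\min_i(P_r)_{ii}\bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\theta=2\varphi\in(0,\pi)$ and $c=(m-1)/2$. Define a continuous $2\pi$-periodic function by
\[
\psi(\omega)=e^{\mathrm ic\omega}\,\frac{\sin(\theta-m|\omega|/2)}{\sin\theta}\quad\text{for }|\omega|\le\frac{2\pi}L,
\]
and $\psi(\omega)=0$ on the rest of $[-\pi,\pi]$. Put $s_t=2\pi(t-c)/L$, which is never $\pm\theta$ for an integer $t$. The Fourier coefficients of $\psi$ are
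\begin{equation}\label{eq:coefficients}
g_t=\frac2{L\sin\theta}\int_0^1\sin\bigl(\theta(1-\xi)\bigr)\cos(s_t\xi)\,d\xi
=\frac{2\theta}{L\sin\theta}\cdot\frac{\cos s_t-\cos\theta}{\theta^2-s_t^2}.
\end{equation}
They are absolutely summable, so $\psi(\omega)=\sum_{t\in\mathbb Z}g_te^{\mathrm it\omega}$ everywhere. Since $\psi(0)=1$, the separation hypothesis gives
\begin{equation}\label{eq:resolution}
\sum_{t\in\mathbb Z}g_t\bv_t\bv_t^*=[\psi(\omega_i-\omega_j)]=I .
\end{equation}
Also $\psi(2\pi j/L)=0$ for $j=1,\ldots,L-1$. By discrete Fourier inversion, the sum of the $g_t$ over each residue class modulo $L$ is $1/L$.

Let $T$ be the set of integers congruent to one of $m,\ldots,L-1$ modulo $L$. The numerator $\cos s_t-\cos\theta$ in \eqref{eq:coefficients} is negative for $t\in T$ and positive otherwise. The denominator $\theta^2-s_t^2$ is positive exactly when $0\le t<m$. Hence $g_t>0$ if $t\in T$, and $g_t<0$ if $t\notin T\cup\{0,\ldots,m-1\}$. The integral in \eqref{eq:coefficients} shows that every $g_t$ is at most
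\[
g=\frac{2(1-\cos\theta)}{L\theta\sin\theta}=\frac{\tan\varphi}{L\varphi}.
\]
It now follows from \eqref{eq:resolution} that $A+N\succeq g^{-1}I$, in which
\[
N=\frac1g\sum_{t\in T}g_t\bv_t\bv_t^*\succeq0\quad\text{and}\quad I\circ N=\frac{L-m}{gL}\,I .
\]
Lemma~\ref{lem:certificate} gives \eqref{eq:ingham}, and $\Sigma\succeq\lambda_r(\Sigma)P_r$ gives \eqref{eq:smoothing}.
\end{proof}

For $r\le r_\Sigma$, the bound \eqref{eq:smoothing} is positive as soon as $m>L(1-\min_i(P_r)_{ii})$, and this threshold cannot be lowered in general. To see this, take $n=L$ equally spaced frequencies and $\Sigma=\frac1L\sum_{t=0}^{r-1}\bv_t\bv_t^*$, a projection with diagonal $r/L$. The eigenvalues of $\widetilde\Sigma$ count the representations of each residue modulo $L$ as $t+t'$ with $0\le t<m$ and $0\le t'<r$. Thus $\lmin(\widetilde\Sigma)=\max\{0,m+r-L\}$, while the last factor in \eqref{eq:smoothing} is $m+r-L$. When this number is positive, the only loss is the factor $\varphi/\tan\varphi$, which is at least $\pi/4$ if $m\le L/2$.

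\section{Conclusion}\label{sec:conclusion}

The coefficient $\mu_{n-r+1}(A)$ in the bound of Horn, Luo, Xu, and Yang can be replaced by $\nu(A,\bp_r)$, which is optimal for positive contractions with diagonal $\bp_r$. The replacement removes the hypothesis on Kruskal rank and can improve the bound by an exponential factor.

Two questions remain. We do not know how much larger the best coefficient can be if only projections of the original order $n$ are admitted, although Proposition~\ref{prop:criterion} shows that the two coefficients vanish together. It would also be useful to know the best constant that can replace $\varphi/\tan\varphi$ in Theorem~\ref{thm:array}.

\begin{thebibliography}{99}

\bibitem{Barthe} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134 (1998), 335--361.

\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}, Cambridge University Press, 2004.

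\bibitem{AEJL} A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, A direct formulation for sparse PCA using semidefinite programming, \emph{SIAM Rev.} 49 (2007), 434--448.

\bibitem{Forster} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002), 612--625.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{HLXY} R. A. Horn, S. Luo, H. Xu, and Z. Yang, Positivity of a Hadamard product, arXiv:2604.19602, 2026.

\bibitem{HY} R. A. Horn and Z. Yang, Rank of a Hadamard product, \emph{Linear Algebra Appl.} 591 (2020), 87--98.

\bibitem{Ingham} A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, \emph{Math. Z.} 41 (1936), 367--379.

\bibitem{JMPP} N. Johnston, S. Moein, R. Pereira, and S. Plosker, Absolutely $k$-incoherent quantum states and spectral inequalities for factor width of a matrix, arXiv:2205.05110, 2022.

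\bibitem{LP} B. Lovitz and F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, \emph{Forum Math. Sigma} 11 (2023); arXiv:2103.15633.

\bibitem{LY} S. Luo and Z. Yang, A symmetric eigenvalue lower bound for Hadamard products, arXiv:2611.30893, 2026.

\bibitem{Moitra} A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, \emph{Proc. 47th ACM Symposium on Theory of Computing} (2015), 821--830.

\bibitem{Schur} I. Schur, Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen, \emph{J. Reine Angew. Math.} 140 (1911), 1--28.

\bibitem{Shmalo} Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249, 2026.

\bibitem{TP} A. M. Tillmann and M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, \emph{IEEE Trans. Inform. Theory} 60 (2014), 1248--1259.

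\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{YST} Z. Yang, P. Stoica, and J. Tang, Source resolvability of spatial-smoothing-based subspace methods: A Hadamard product perspective, \emph{IEEE Trans. Signal Process.} 67 (2019), 2543--2553.

\end{thebibliography}

\end{document}
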